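\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,hyperref}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Uo}{U_{\mathrm{out}}}
\newcommand{\Ui}{U_{\mathrm{in}}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Quantum Query Complexity of Conditional Value-at-Risk Optimization for Derivative Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a derivative in a market scenario is a conditional expectation, so minimizing the Conditional Value-at-Risk (CVaR) of a derivative portfolio is a nested simulation problem. We study it for $d\ge2$ assets with simulated losses in $[-1,1]$, a confidence level $\alpha\ge1/2$, and any compact convex set of long-only portfolios. A query coherently draws one scenario, or simulates one path of \emph{one} asset. We prove that $\tilde O\big(d/(\epsilon\sqrt{1-\alpha})\big)$ queries suffice to find an $\epsilon$-optimal portfolio, with no density or smoothness assumption. At fixed $\alpha$, this is, up to logarithms, what amplitude estimation spends to price each asset once. For $\epsilon\le\min\{1/80,d^{-1/2}\}$ the bound is optimal up to logarithms in all three parameters, and every classical algorithm needs $\Omega\big(d/(\epsilon^2(1-\alpha))\big)$ simulations. The algorithm estimates no subgradient. It prepares a coherent Gibbs state over portfolios, and we bound the cost by combining the Brascamp--Lieb inequality with the quantum adversary bound. Only queries are counted; we do not bound the number of other gates.
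\end{abstract}

\section{Introduction}

Conditional Value-at-Risk is the average loss over the worst $1-\alpha$ fraction of outcomes. It is convex in the portfolio weights~\cite{RU}, so the main difficulty in minimizing it is the cost of simulation. That cost is especially high for derivatives. An outer simulation draws a market scenario, and an inner simulation then reprices each instrument in that scenario~\cite{GJ}. The natural unit of work is one simulated path of one instrument.

The risk of a \emph{fixed} portfolio is well understood. Multilevel Monte Carlo estimates it to accuracy $\epsilon$ at cost $\tilde O(\epsilon^{-2})$ under regularity conditions~\cite{GH}. Amplitude estimation~\cite{BHMT} gives a quadratic improvement for risk measures without nesting~\cite{WE}, and Jannapureddy and Tseng~\cite{JT} show that the complexity for CVaR is $\tilde\Theta(1/(\epsilon\sqrt{1-\alpha}))$. Blanchet, Hamoudi, Szegedy and Wang~\cite{BHSW} reach $\tilde O(1/\epsilon)$ for nested expectations, and Sun, Wang and Blanchet~\cite{SWB} treat repeated nesting.

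Less is known about \emph{choosing} the portfolio. Skarlatos and Konofaos~\cite{SK} consider linear losses with a bounded density. They state bounds of $O(d/\epsilon)$ quantum queries for one CVaR subgradient and $\tilde O(d/\epsilon^3)$ for minimization, and they list derivative portfolios and lower bounds as open directions. For stochastic convex optimization in Euclidean geometry, Sidford and Zhang~\cite{SZ} use multivariate mean estimation~\cite{CHJ} to obtain $\tilde O(\min\{d^{3/2}/\epsilon,\,d^{5/8}/\epsilon^{3/2}\})$ queries. In both works a query returns a whole $d$-dimensional vector. Both also need to know whether a sampled scenario lies in the tail, which in a nested problem can only be estimated.

Methods that do apply to nested problems are more expensive. Classical sample average approximation uses $\tilde O(d/\epsilon^4)$ vector samples for a Lipschitz outer function~\cite{HCH}. The quantum annealing method of Li and Zhang~\cite{LZ} uses $\tilde O(d^3)$ function values of accuracy $\epsilon/d$, which amounts to order $d^4/\epsilon$ queries with a nested quantum estimator. Quantum solvers for zero-sum games~\cite{BGJST} read single entries and are sublinear in $d$. However, they treat the maximum loss in an exactly readable table, and their query bounds grow as $\epsilon^{-5/2}$.

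This paper shows that, for bounded losses and fixed $\alpha$, the entire nested optimization takes $\tilde O(d/\epsilon)$ single-asset queries. We also determine the dependence on $\alpha$. For $\epsilon\le\min\{1/80,d^{-1/2}\}$ we prove a matching quantum lower bound, and a classical lower bound that is larger by a factor $1/(\epsilon\sqrt{1-\alpha})$. In that range, the advantage of amplitude estimation therefore survives both nesting and optimization, and it loses only logarithmic factors as the number of assets grows.

\section{Main Propositions}
\label{sec:main}

A scenario $Y$ takes finitely many values $y$, with unknown probabilities $p_y$. In scenario $y$, one inner simulation of asset $j$ returns a random loss in $[-1,1]$ with unknown mean $\ell_{yj}$. The loss of a portfolio $w$ is
\[
L(w)=\sum_{j=1}^d w_j\,\ell_{Yj}.
\]
Linear portfolios are the special case in which inner simulations are deterministic.

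The feasible set $\cW$ is a known, nonempty, compact convex subset of the probability simplex. We call $w\in\cW$ \emph{$\epsilon$-optimal} if $\CVaR_\alpha(w)\le\CVaR^\star+\epsilon$, where $\CVaR^\star=\min_{\cW}\CVaR_\alpha$. A \emph{query} is one use of the scenario generator or of the single-asset simulator, possibly inverted or controlled (Section~\ref{sec:oracles}). Throughout, $d\ge2$ and $1/2\le\alpha<1$. Appendix~\ref{app:prelim} collects the tools used in the proofs.

\begin{proposition}[Quantum upper bound]
\label{prop:upper}
For every such $\cW$ and every $0<\epsilon\le1/2$, there is a quantum algorithm that outputs an $\epsilon$-optimal portfolio with probability at least $2/3$ using
\[
O\!\left(\frac{d}{\epsilon\sqrt{1-\alpha}}\,\log^3\frac{d}{\epsilon(1-\alpha)}\right)
\]
queries. The bound does not depend on the number of scenarios. The proof is in Appendix~\ref{app:upper}.
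\end{proposition}

\begin{proposition}[Quantum lower bounds]
\label{prop:lower}
Let $0<\epsilon\le1/80$, and consider quantum algorithms that output an $\epsilon$-optimal portfolio with probability at least $2/3$ on every instance.
\begin{enumerate}
\item[(a)] If $\cW$ is the whole simplex, they need
\[
\Omega\!\left(\frac{\min\{d,\epsilon^{-2}\}}{\epsilon\sqrt{1-\alpha}}\right)
\]
queries. This holds even if $p$ is known and one query simulates all $d$ assets.
\item[(b)] For a suitable $\cW$ defined by sector budgets, they need $\Omega(d/\epsilon)$ single-asset queries. This holds even if $p$ is known and the portfolio is linear.
\end{enumerate}
The proof is in Appendix~\ref{app:lower}.
\end{proposition}

\begin{proposition}[Classical lower bound]
\label{prop:classical}
In the setting of Proposition~\ref{prop:lower}(a), every classical algorithm needs
\[
\Omega\!\left(\frac{\min\{d,\epsilon^{-2}\}}{\epsilon^2(1-\alpha)}\right)
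\]
inner simulations, even if it chooses the scenarios adaptively. The proof is in Appendix~\ref{app:classical}.
\end{proposition}

By part (a), Proposition~\ref{prop:upper} is tight up to logarithms in $d$, $\epsilon$ and $\alpha$ when $\epsilon\le\min\{1/80,d^{-1/2}\}$. By part (b), for fixed $\alpha$ and $\epsilon\le1/80$ it is tight up to logarithms for every $d$, in the worst case over $\cW$.

\section{Quantum CVaR Optimizer}

The algorithm cools a Gibbs distribution over portfolios and thresholds, which it holds as a quantum state. Annealing for convex optimization goes back to Kalai and Vempala~\cite{KV}, and a quantum version appears in~\cite{LZ}. We do not implement it by a random walk. Instead we bound how fast the states belonging to different instances separate, and turn that bound into an algorithm.

\subsection{Registers and Oracles}
\label{sec:oracles}

The scenario generator is a unitary with
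\[
\Uo\ket0=\sum_y\ket{f_y},\qquad \ket{f_y}=\sqrt{p_y}\,\ket y\ket{\mathrm{garbage}_y}.
\]
The single-asset simulator is a controlled unitary
\[
\Ui=\sum_{y,j}\ket{y,j}\!\bra{y,j}\otimes U_{yj},
\qquad
\ell_{yj}=\bra0U_{yj}^\dagger XU_{yj}\ket0 .
\]
Here $X$ is the known observable that reads the simulated loss, and $\|X\|\le1$. An \emph{instance} is a pair $I=(\Uo,\Ui)$ acting on registers of known size. We combine the oracles into the reflection
\[
\cO_I=\ket1\!\bra0\otimes(\Uo\oplus\Ui)+\ket0\!\bra1\otimes(\Uo\oplus\Ui)^\dagger,
\]
which costs $O(1)$ queries. Operations that do not depend on the instance are free.

\subsection{Smoothed Tail Weights}

Put $B=1/(1-\alpha)\ge2$. The Rockafellar--Uryasev formula involves the hinge $B\tau_+=\max_{0\le q\le B}q\tau$. We smooth it by penalizing the dual variable, as in Nesterov's method~\cite{Nes}:
\[
b(\tau)=\max_{0<q<B}\{q\tau-\omega(q)\},
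\qquad
\omega(q)=-\ln q-q-B\ln(1-q/B).
\]
The function $b$ is smooth and convex. Its derivative is the maximizer $q=q(\tau)$, which acts as a tail weight. This weight and its derivative $\kappa=dq/d\tau$ satisfy
\begin{equation}
\label{eq:q}
\tau=-\frac1q+\frac{q}{B-q},
\qquad
\kappa=\left(\frac1{q^2}+\frac{B}{(B-q)^2}\right)^{-1}.
\end{equation}
Logarithmic barriers make $\kappa$ decay only quadratically away from the threshold, and this curvature pays for the inner simulations. The unequal barrier weights $1$ and $B$ give the factor $\sqrt B$ in Proposition~\ref{prop:upper}.

\subsection{Gibbs States over Portfolios and Thresholds}

Write $x=(w,z)\in\cK=\cW\times[-1,1]$, where $z$ plays the role of the Value-at-Risk and has coordinate index $0$. Let $a_y=(\ell_{y1},\dots,\ell_{yd},-1)$, so that $a_Y\cdot x=L(w)-z$. Set $\mu_0=1$ and $\mu_j=w_j+1/d$ for $j\ge1$. For $\theta\ge0$ define
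\begin{gather*}
\Phi(x)=\theta z+\E_Y\,b(\theta\,a_Y\cdot x),
\qquad
R(x)=\frac{z^2}2+\sum_{j=1}^d\mu_j\ln\mu_j,\\
V=d\,(\Phi+R),\qquad \pi\propto e^{-V}\ \text{on }\cK,\qquad \psi_{I,\theta}=\sqrt\pi .
\end{gather*}
Densities are taken on the affine hull of $\cK$, whose dimension lies between $1$ and $d$. At $\theta=0$ the state does not depend on $I$. At $\theta=\tilde O(1/\epsilon)$, measuring it gives an $\epsilon$-optimal portfolio with high probability.

\subsection{From Overlaps to Queries}

Fix a finite family of instances. For a matrix $M$ indexed by pairs of instances, let $\|M\|_{\cO}$ be the infimum of $\max_I\|v_I\|\cdot\max_I\|v'_I\|$ over all representations
\begin{equation}
\label{eq:norm}
M(I,I')=\bra{v_I}(\cO_I-\cO_{I'})\otimes\mathrm{Id}\ket{v'_{I'}},
\end{equation}
with any auxiliary Hilbert space. This is the relative $\gamma_2$ norm of Belovs~\cite{Bel}. Taking direct sums shows that it is a norm on the space of representable matrices, and clearly $\|M^\dagger\|_{\cO}=\|M\|_{\cO}$.

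It is known that the norm of the difference of two Gram matrices bounds the cost of converting one family of states into the other~\cite{LMRSS,Bel,BY}; see Lemma~\ref{lem:conv}. Our main estimate concerns the Gram matrix $\Gamma_\theta(I,I')=\braket{\psi_{I,\theta}|\psi_{I',\theta}}$:
\[
\|\partial_\theta\Gamma_\theta\|_{\cO}=\tilde O\big(d\sqrt B\big).
\]
To prove it, we describe the motion of $\pi$ by a velocity field and bound that field by the Brascamp--Lieb inequality. The field depends on the unknown instance. It appears only inside the vectors of~\eqref{eq:norm}, so the algorithm never has to learn it.

\subsection{The Complete Algorithm}

Let $\theta_1=C\epsilon^{-1}\ln(dB/\epsilon)$ for a large absolute constant $C$.
\begin{enumerate}
\item \textbf{Initialization.} Prepare the common state at $\theta=0$.
\item \textbf{Cooling.} Alternate $\cO_I$ with the instance-independent unitaries of Lemma~\ref{lem:conv}, for $\tilde O(\theta_1d\sqrt B)$ rounds.
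\item \textbf{Readout.} Measure $(w,z)$ and output $w$.
\end{enumerate}

\paragraph{Remarks on scope.}
The unitaries in the second step come from an equality of Gram matrices, and we give no efficient circuit for them. Convex sets of long--short portfolios with $\|w\|_1\le1$ reduce to our setting by splitting each asset into a long and a short copy. The model of~\cite{SK} with returns in $[-1,1]$ is the case in which $y$ is the return vector and $\Ui$ is free. Proposition~\ref{prop:upper} applies to that model, but we do not claim that it is optimal there.

\section{Future Work}

\subsection{Gate complexity}
The main remaining question is whether the same query count can be reached with a comparable number of gates.

\subsection{Very many assets}
When $d\gg\epsilon^{-2}$ and $\cW$ is the whole simplex, our bounds do not match. Sparse portfolios may allow a smaller dependence on $d$ in this range.

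\appendix

\section{Preliminaries}
\label{app:prelim}

\paragraph{Conditional Value-at-Risk.}
We use the formula of~\cite{RU} and its linear programming dual. Both remain valid when the loss has atoms:
\begin{equation}
\label{eq:cvar}
\CVaR_\alpha(w)=\min_z\big\{z+B\,\E(L(w)-z)_+\big\}
=\max_{0\le q\le B,\ \E q=1}\E\big[q_YL(w)\big].
\end{equation}
Since $|L(w)|\le1$, the minimum is attained in $[-1,1]$.

\paragraph{Log-concave measures.}
Let $\pi\propto e^{-V}$ on a compact convex set of dimension $n$, where $V$ is smooth with positive definite Hessian $H$. For a vector $g$, write $g^\top H^{-1}g=\sup_v (g\cdot v)^2/(v^\top Hv)$, where $v$ ranges over nonzero directions in the affine hull. We use three facts:
\begin{align}
\Var_\pi(h)&\le\E_\pi\big[\nabla h^\top H^{-1}\nabla h\big]\quad\text{for smooth }h,\label{eq:BL}\\
\Var_\pi(V)&\le n,\label{eq:varent}\\
\pi(V>\min V+t)&\le2^ne^{-t/2}.\label{eq:tail}
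\end{align}
The first is the Brascamp--Lieb inequality~\cite{BL}, in its standard form for convex domains. The second is the varentropy bound of Nguyen and of Wang; see~\cite{FMW}. For the third, normalize so that $\min V=V(x^\star)=0$. Convexity gives $V((x+x^\star)/2)\le V(x)/2$, so $\int e^{-V/2}\le2^n\int e^{-V}$. Now apply Markov's inequality to $e^{V/2}$.

\paragraph{State conversion.}
The next lemma is due to~\cite{LMRSS,Bel,BY}. For completeness we include a proof, following Belovs and Yolcu.

\begin{lemma}
\label{lem:conv}
Let $(\psi^0_I)$ and $(\psi^1_I)$ be unit vectors indexed by a finite family of instances, with Gram matrices $\Gamma^0$ and $\Gamma^1$. Suppose $\|\Gamma^0-\Gamma^1\|_{\cO}<S$. Then $K$ controlled uses of $\cO_I$ transform $\psi_I^0$ into $\psi_I^1$ with error at most $2\sqrt{S/K}$ in norm, using an ancilla that starts and ideally ends in a fixed state.
\end{lemma}

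\begin{proof}
Represent $M=\Gamma^0-\Gamma^1$ as in~\eqref{eq:norm}, with $\|v_I\|^2,\|v'_I\|^2\le S$. There are finitely many vectors, so all spaces may be taken finite-dimensional. Put $N=\mathrm{Id}-\cO_I\cO_{I'}$. Since $\cO_I$ is a reflection and $M$ is Hermitian,
\[
M(I,I')=\bra{\cO_Iv_I}N\ket{v'_{I'}}=\bra{v'_I}N\ket{\cO_{I'}v_{I'}}.
\]
Let $s_I^\pm=(\cO_Iv_I\pm v'_I)/2$ and $c_I=s_I^+\oplus\cO_Is_I^-$, so that $\|c_I\|^2\le S$. Using $\cO_IN\cO_{I'}=-N$, we get
\[
M(I,I')=\bra{s_I^+}N\ket{s_{I'}^+}-\bra{s_I^-}N\ket{s_{I'}^-}
=\braket{c_I|c_{I'}}-\braket{\cO_Ic_I|\cO_{I'}c_{I'}}.
\]
The families $\psi_I^0\oplus\cO_Ic_I$ and $\psi_I^1\oplus c_I$ therefore have the same Gram matrix. Hence one unitary $U$, independent of $I$, maps the first family to the second.

Start from $K^{-1/2}\big(\sum_{k=1}^K\ket k\psi_I^0\oplus c_I\big)$. In round $k$, apply $\cO_I$ to the last summand, and then apply $U$ to the $k$th block together with the last summand. After $K$ rounds the vector is $K^{-1/2}\big(\sum_k\ket k\psi_I^1\oplus c_I\big)$. Omitting $c_I$ from the initial vector and from the target costs at most $2\|c_I\|/\sqrt K$.
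\end{proof}

\section{Proofs of the Main Propositions}

\subsection{Proof of Proposition~\ref{prop:upper} (Quantum upper bound)}
\label{app:upper}

Let $\theta_1\ge2$, $\Lambda=\ln(dB\theta_1)$ and $0<\theta\le\theta_1$. All implied constants are absolute. Write $\tau_y=\theta a_y\cdot x$, $q_y=q(\tau_y)$ and $\kappa_y=\kappa(\tau_y)$. On $\cK$ we have $|\tau_y|\le2\theta_1$.

For a direction $u$, put $\tilde u=(u_j/\sqrt{\mu_j})_{j=0}^d$, and put $\tilde a_y=(\sqrt{\mu_j}\,a_{yj})_{j=0}^d$. Then $a_y\cdot u=\tilde a_y\cdot\tilde u$ and $|\tilde a_y|^2\le\sum_j\mu_j=3$. The Hessian $H$ of $V$ satisfies
\begin{equation}
\label{eq:H}
u^\top Hu=d\,\Big(|\tilde u|^2+\theta^2\,\E_Y\big[\kappa_Y(a_Y\cdot u)^2\big]\Big).
\end{equation}

\paragraph{Step 1: Factor differences of tail weights.}
Equation~\eqref{eq:q} gives $\kappa\le\min\{q^2,(B-q)^2/B\}$, and hence
\begin{equation}
\label{eq:scalar}
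\kappa\le B,\qquad
\tau^2\kappa\le2+\frac{2q^2}B,\qquad
b(\tau)-b(\tau-1)\ge\int_0^1(q-Bs)_+\,ds=\frac{q^2}{2B}.
\end{equation}
We claim that for $|\tau|,|\tau'|\le2\theta_1$ there are vectors $P(\tau)$ and $Q(\tau')$ with
\begin{equation}
\label{eq:factor}
\begin{gathered}
q(\tau)-q(\tau')=(\tau-\tau')\braket{P(\tau)|Q(\tau')},\\
\|P(\tau)\|^2\le2\kappa(\tau),\qquad
\|Q(\tau')\|^2=O(\Lambda)\,\big(q(\tau')^2+B\big).
\end{gathered}
\end{equation}
Put $r=(B-q)/\sqrt B$, and let $q',r'$ be the values at $\tau'$. Subtracting two copies of~\eqref{eq:q} gives $q-q'=(\tau-\tau')k$, where
\[
k=\frac{qq'rr'}{qq'+rr'}
=qq'\,\frac{r/q}{r/q+q'/r'}
=rr'\,\frac{q/r}{q/r+r'/q'}.
\]
Also $\kappa=q^2r^2/(q^2+r^2)\ge\min\{q,r\}^2/2$.

By~\eqref{eq:q}, both $q$ and $B-q$ are at least $1/(3\theta_1)$. So the ratio $q/r$ lies in $[1/N,N]$, where $N=3\theta_1B^{3/2}$. For $s\in[1/N,N]$ define functions in $L^2(0,\infty)$ by
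\[
\varphi_s(t)=s\,e^{-st}\sqrt{t+1/N},\qquad
\chi_s(t)=e^{-st}/\sqrt{t+1/N}.
\]
They satisfy
\[
\braket{\varphi_s|\chi_{s'}}=\frac s{s+s'},\qquad
\|\varphi_s\|^2=\frac14+\frac s{2N}\le1,\qquad
\|\chi_s\|^2\le\ln(1+N^2)+1,
\]
where the last bound follows by splitting the integral at $t=N$. Set
\[
P(\tau)=\begin{cases}q\,\varphi_{r/q}\oplus0,&q\le r,\\ 0\oplus r\,\varphi_{q/r},&q>r,\end{cases}
\qquad
Q(\tau')=q'\chi_{q'/r'}\oplus r'\chi_{r'/q'}.
\]
Since $r'^2\le B$, this proves~\eqref{eq:factor}.

\paragraph{Step 2: Identify a good convex set.}
Let $\cG=\{x\in\cK:V(x)\le\min V+8d\Lambda\}$. This set is convex, and~\eqref{eq:tail} gives
\begin{equation}
\label{eq:bad}
\pi(\cK\setminus\cG)\le e^{-3\Lambda}.
\end{equation}
We show that every $x=(w,z)\in\cG$ satisfies
\begin{equation}
\label{eq:good}
\CVaR_\alpha(w)\le\CVaR^\star+O(\Lambda/\theta),
\qquad
\E_Yq_Y^2=O(B\Lambda).
\end{equation}

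Since $\omega(q)\ge-\ln B$, we have $b(\tau)\le B\tau_++\ln B$. By~\eqref{eq:cvar}, $\min_{\cK}\Phi\le\theta\CVaR^\star+\ln B$. Because $|R|=O(\Lambda)$, it follows that
\begin{equation}
\label{eq:up}
\Phi\le\theta\CVaR^\star+O(\Lambda)\quad\text{on }\cG.
\end{equation}

For a bound in the other direction, let $q^\star$ attain the maximum in~\eqref{eq:cvar}. Put $\eta=1/\theta_1$ and $\hat q=(1-\eta)q^\star+\eta$. Then $\E\hat q=1$ and $\eta\le\hat q\le B(1-\eta/2)$. The convex function $-B\ln(1-q/B)$ lies below its chord on $[0,B(1-\eta/2)]$, so
\[
\omega(\hat q)\le\ln\theta_1+2\hat q\ln(2\theta_1).
\]
Using $b(\tau_y)\ge\hat q_y\tau_y-\omega(\hat q_y)$, we obtain
\begin{equation}
\label{eq:low}
\Phi(w,z)\ge\theta\CVaR_\alpha(w)-O(\Lambda)\quad\text{for all }w\in\cW\text{ and all real }z.
\end{equation}
Together, \eqref{eq:up} and \eqref{eq:low} give the first part of~\eqref{eq:good}. They also give the second part, because by~\eqref{eq:scalar}
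\[
\frac{\E_Yq_Y^2}{2B}\le\E_Y\big[b(\tau_Y)-b(\tau_Y-1)\big]
=1+\Phi(w,z)-\Phi(w,z+1/\theta)\le O(\Lambda).
\]
Outside $\cG$ we still have $q_y\le B$. Hence~\eqref{eq:bad} yields
\begin{equation}
\label{eq:q2}
\E_\pi\E_Yq_Y^2=O(B\Lambda).
\end{equation}

\paragraph{Step 3: Bound the fluctuations caused by cooling.}
Let $\dot V=\theta\,\partial_\theta V$. Then
\[
\dot V=d\,\big(\theta z+\E_Y[\tau_Yq_Y]\big)=V-d\,R+d\,J,
\qquad
J=\E_Y\big[\tau_Yq_Y-b(\tau_Y)\big].
\]
We bound the variance of each of the three terms.

By~\eqref{eq:varent}, $\Var_\pi(V)\le d$. By~\eqref{eq:H} and Cauchy--Schwarz,
\[
\nabla R^\top H^{-1}\nabla R\le\frac1d\sum_{j=0}^d\mu_j(\partial_jR)^2=O(\Lambda^2/d).
\]
Since $\nabla J=\theta\,\E_Y[\tau_Y\kappa_Ya_Y]$, the same argument and~\eqref{eq:scalar} give
\[
\nabla J^\top H^{-1}\nabla J\le\frac1d\,\E_Y[\tau_Y^2\kappa_Y]\le\frac2d\Big(1+\frac{\E_Yq_Y^2}B\Big).
\]
Applying~\eqref{eq:BL} to $R$ and $J$, and using~\eqref{eq:q2}, we conclude that
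\begin{equation}
\label{eq:var}
\Var_\pi(\dot V)=O(d\Lambda^2).
\end{equation}

\paragraph{Step 4: Construct a velocity field.}
We find a vector field $u$ on $\cK$ such that
\begin{equation}
\label{eq:field}
\Cov_\pi(\dot V,h)=\E_\pi[u\cdot\nabla h]\quad\text{for every smooth }h,
\end{equation}
and
\begin{equation}
\label{eq:fieldnorm}
\E_\pi[u^\top Hu]=O(d\Lambda^2),
\qquad
\E_\pi\big[|\tilde u|^2\,\E_Yq_Y^2\big]=O(B\Lambda^3).
\end{equation}
Let $c=\E_\pi[\dot V\mid\cG]$. Split $\dot V-c=g_1+g_2$, where $g_1=\mathbf1_{\cG}(\dot V-c)$. Then $\E_\pi g_1=0$ and $\E_\pi g_1^2\le\Var_\pi(\dot V)$. Cauchy--Schwarz and~\eqref{eq:BL}, applied on the convex set $\cG$, give
\[
\Cov_\pi(g_1,h)^2\le\Var_\pi(\dot V)\;\E_\pi\big[\mathbf1_{\cG}\nabla h^\top H^{-1}\nabla h\big].
\]
Thus $\nabla h\mapsto\Cov_\pi(g_1,h)$ is a bounded linear functional for the Hilbert norm on the right. The Riesz representation theorem gives a field $u^{(1)}$, supported on $\cG$, with
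\[
\Cov_\pi(g_1,h)=\E_\pi[u^{(1)}\cdot\nabla h],
\qquad
\E_\pi[u^{(1)\top}Hu^{(1)}]\le\Var_\pi(\dot V).
\]
Next, $|\dot V|\le3dB\theta_1$, so~\eqref{eq:bad} gives $\E_\pi g_2^2=O(1/B)$. The same argument on all of $\cK$ represents $\Cov_\pi(g_2,h)$ by a field $u^{(2)}$ with $\E_\pi[u^{(2)\top}Hu^{(2)}]=O(1/B)$.

Set $u=u^{(1)}+u^{(2)}$. Then~\eqref{eq:field} holds, and~\eqref{eq:var} gives the first bound in~\eqref{eq:fieldnorm}. For the second bound, use~\eqref{eq:H} together with~\eqref{eq:good} for $u^{(1)}$, and together with $q_y\le B$ for $u^{(2)}$.

\paragraph{Step 5: Differentiate the overlaps.}
Fix a finite family of instances. From here on, unprimed quantities belong to $I$ and primed quantities belong to $I'$. We have $\theta\,\partial_\theta\psi=-\frac12(\dot V-\E_\pi\dot V)\psi$. Therefore $\theta\,\partial_\theta\Gamma_\theta=M+M^\dagger$, where
\[
M(I,I')=-\frac12\Cov_\pi\!\Big(\dot V,\frac{\psi'}\psi\Big)
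=-\frac14\int_{\cK}\psi\psi'\;u\cdot(\nabla V-\nabla V').
\]
The second equality is~\eqref{eq:field} with $h=\psi'/\psi$. The terms of $V$ that do not depend on the instance cancel, leaving
\[
u\cdot(\nabla V-\nabla V')
=\theta d\sum_y\big(p_yq_y\,a_y\cdot u-p'_yq'_y\,a'_y\cdot u\big)
=\theta d\,(T_1+T_2+T_3+T_4).
\]
Here we used $p_y=\braket{f_y|f_y}$ and set
\begin{align*}
T_1&=\sum_yq_y\,(a_y\cdot u)\braket{f_y|f_y-f'_y},\\
T_2&=\sum_yq'_y\,(a'_y\cdot u)\braket{f_y-f'_y|f'_y},\\
T_3&=\sum_y\braket{f_y|f'_y}\,q'_y\sum_{j=1}^du_j(\ell_{yj}-\ell'_{yj}),\\
T_4&=\sum_y\braket{f_y|f'_y}\,(q_y-q'_y)\,(a_y\cdot u).
\end{align*}

\paragraph{Step 6: Express each term through the oracles.}
We put each matrix $\int\psi\psi'T_i$ in the form~\eqref{eq:norm}. The integral over $x$ becomes an inner product in an auxiliary copy of $L^2(\cK)$. The numbers $w_j$ and $\mu_j$ depend only on $x$, so they may appear on either side.

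The vectors $f_y,f'_y$ with different values of $y$ are orthogonal. Thus $T_1$ is a matrix element of $\Uo-\Uo'$, and $T_2$ is a matrix element of its adjoint. The corresponding vectors are in the first two rows of the table below.

The other two matrices have the form
\begin{equation}
\label{eq:inner}
\sum_y\sum_{j=1}^d(\ell_{yj}-\ell'_{yj})\braket{A_I(y,j)|A'_{I'}(y,j)},
\end{equation}
with $A$ and $A'$ as in the last two rows. For $T_4$ this uses~\eqref{eq:factor} and $\tau_y-\tau'_y=\theta\sum_jw_j(\ell_{yj}-\ell'_{yj})$. Now
\[
\ell_{yj}-\ell'_{yj}
=\bra0U_{yj}^\dagger X\,(U_{yj}-U'_{yj})\ket0+\bra0(U_{yj}-U'_{yj})^\dagger\,XU'_{yj}\ket0 .
\]
So~\eqref{eq:inner} is a matrix element of $\Ui-\Ui'$ plus a matrix element of its adjoint. Its norm $\|\cdot\|_{\cO}$ is at most $2\max_I\|A_I\|\max_I\|A'_I\|$, where $\|A\|^2=\sum_{y,j}\|A(y,j)\|^2$.

\begin{center}
\small
\begin{tabular}{lllll}
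\toprule
 & Left vector (instance $I$) & Norm$^2$ & Right vector (instance $I'$) & Norm$^2$\\
\midrule
$T_1$ & $\psi\sum_yq_y(a_y\cdot u)f_y$ & $O(B\Lambda^3)$ & $\psi'\ket0$ & $1$\\[3pt]
$T_2$ & $\psi\ket0\otimes\tilde u$ & $O(\Lambda^2)$ & $\psi'\sum_yq'_yf'_y\otimes\tilde a'_y$ & $O(B\Lambda)$\\[3pt]
$T_3$ & $\psi\,\tilde u_j\,f_y$ & $O(\Lambda^2)$ & $\psi'\sqrt{\mu_j}\,q'_y\,f'_y$ & $O(B\Lambda)$\\[3pt]
$T_4$ & $\psi\sqrt{w_j}\,\theta(a_y\cdot u)\,f_y\otimes P(\tau_y)$ & $O(\Lambda^2)$ & $\psi'\sqrt{w_j}\,f'_y\otimes Q(\tau'_y)$ & $O(B\Lambda^2)$\\
\bottomrule
\end{tabular}
\end{center}

The left bound for $T_1$ follows from $(a_y\cdot u)^2\le3|\tilde u|^2$ and the second part of~\eqref{eq:fieldnorm}. The other left bounds follow from~\eqref{eq:H} and the first part of~\eqref{eq:fieldnorm}. In particular, the left vector for $T_4$ has squared norm at most
\[
2\theta^2\,\E_\pi\E_Y\big[\kappa_Y(a_Y\cdot u)^2\big]\le\frac2d\,\E_\pi[u^\top Hu]=O(\Lambda^2).
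\]
The right bounds follow from~\eqref{eq:q2} and~\eqref{eq:factor}. Each of the four matrices therefore has norm $O(\sqrt B\Lambda^2)$. Combining this with Step~5 and dividing by $\theta$ gives
\begin{equation}
\label{eq:rate}
\|\partial_\theta\Gamma_\theta\|_{\cO}=O\big(d\sqrt B\,\Lambda^2\big).
\end{equation}

\paragraph{Conclusion.}
Take $\theta_1=C\epsilon^{-1}\ln(dB/\epsilon)$. If $C$ is large enough, then by~\eqref{eq:good} every point of $\cG$ at $\theta=\theta_1$ gives an $\epsilon/2$-optimal portfolio. The matrix $\Gamma_\theta$ is smooth on $[0,\theta_1]$, so integrating~\eqref{eq:rate} gives
\[
\|\Gamma_{\theta_1}-\Gamma_0\|_{\cO}=O\big(\theta_1d\sqrt B\Lambda^2\big).
\]
By Lemma~\ref{lem:conv},
\[
K=O\!\left(\frac{d\sqrt B}{\epsilon}\ln^3\frac{dB}\epsilon\right)
\]
uses of $\cO_I$ prepare $\psi_{I,\theta_1}$ with error at most $1/10$. By~\eqref{eq:bad}, the part of this state outside $\cG$ has norm at most $1/10$. Measuring $x$ therefore fails to give a point of $\cG$ with probability at most $1/25$.

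It remains to pass from a finite family to all instances. The set of instances on given registers is compact, and $K$ does not depend on the family. Take the family to be a $\rho$-net in operator norm. Changing the oracles by $\rho$ changes the output distribution by $O(K\rho)$ in total variation. By~\eqref{eq:cvar}, it changes every $\CVaR_\alpha(w)$ by $O(B\rho)$. For small enough $\rho$, the algorithm thus outputs an $\epsilon$-optimal portfolio with probability at least $2/3$ on every instance.
\qed

\subsection{Proof of Proposition~\ref{prop:lower} (Quantum lower bounds)}
\label{app:lower}

We hide a sign vector using a Hadamard matrix, as in~\cite{vA}, and then apply the adversary method~\cite{Amb}.

\paragraph{Step 1: Instances for part (a).}
Let $\delta=20\epsilon\le1/4$ and $n=\lfloor B/2\rfloor$. Let $m$ be the largest power of two with $m\le\min\{d/2,\delta^{-2}\}$, and let $D$ be an $m\times m$ Hadamard matrix. Scenarios are the triples $(k,s,i)\in[m]\times\{\pm1\}\times[n]$, all equally likely.

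In each block $k$, mark one of its $2n$ scenarios, independently and uniformly. Let $\sigma_k$ be the sign $s$ of the marked scenario. An inner simulation tosses a coin $\xi\in\{\pm1\}$, which has mean $2\delta$ in a marked scenario and mean $0$ otherwise. There are $2m$ assets $(j,\pm)$, with simulated losses
\[
(\pm sD_{kj}+\xi)/2\in[-1,1].
\]
Any remaining assets are copies of these.

The oracle rotates a coin qubit and then writes the losses with a known gate. It can therefore write all $d$ losses at once. The marked and unmarked rotations differ by at most $\frac12\arcsin(2\delta)\le2\delta$ in norm.

\paragraph{Step 2: A good portfolio reveals the signs.}
Let $w^\pm$ be the weight vectors on the two halves of the assets, and put $v=D(w^+-w^-)/2$. The loss in scenario $(k,s,i)$ is $sv_k$, plus $\delta$ if the scenario is marked.

The choice $w^+-w^-=-\delta D^\top\sigma/m$ is feasible, since its $\ell_1$ norm is at most $\delta\sqrt m\le1$. It gives $v=-\delta\sigma/2$, and then every loss is at most $\delta/2$. Hence $\CVaR^\star\le\delta/2$.

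For an arbitrary portfolio, the largest loss in block $k$ is at least $\max\{\delta+\sigma_kv_k,-\sigma_kv_k\}$. This is always at least $\delta/2$, and it is at least $\delta$ when $\sigma_kv_k\ge0$. Choosing a worst scenario from each block gives an event of probability $1/(2n)\ge1/B$. By~\eqref{eq:cvar}, CVaR is at least the average loss on this event.

So for an $\epsilon$-optimal portfolio, the guess $\hat\sigma_k=-\mathrm{sign}(v_k)$, with ties broken arbitrarily, is wrong for at most a fraction $2\epsilon/\delta=1/10$ of the blocks. If the algorithm succeeds with probability $2/3$, the expected fraction of errors is at most $2/5$. Equivalently,
\begin{equation}
\label{eq:corr}
\frac1m\sum_k\E[\hat\sigma_k\sigma_k]\ge\frac15.
\end{equation}

\paragraph{Step 3: Bound the progress of one query.}
Defer all measurements, and let $\phi_I$ be the state of the algorithm on instance $I$. For each $k$, draw a pair of instances $(I_k^+,I_k^-)$ as follows. They share uniform marks outside block $k$. In block $k$ their marks are independent and uniform in the positive and the negative half, respectively. Define
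\[
Z=\sum_k\E\big[1-\mathrm{Re}\braket{\phi_{I_k^+}|\phi_{I_k^-}}\big].
\]
Initially $Z=0$. The trace distance between two pure states is at most $\sqrt{2(1-\mathrm{Re}\braket{\phi|\phi'})}$. So at the end, the $k$th summand is at least $(\E[\hat\sigma_k\sigma_k])^2/2$, and~\eqref{eq:corr} gives $Z\ge m/50$.

Consider one query. Let $t_k^\pm$ be the expected squared amplitude with which it addresses block $k$, conditioned on $\sigma_k=\pm1$. Then $\sum_k(t_k^++t_k^-)\le2$.

The oracles of $I_k^+$ and $I_k^-$ differ only at their two marks. Given either instance, the mark of the other is uniform among $n$ scenarios. By Cauchy--Schwarz, each of the two marks changes the $k$th summand by at most $2\delta\sqrt{t_k^+t_k^-/n}$. Hence one query increases $Z$ by at most $4\delta/\sqrt n$. The number of queries is at least $m\sqrt n/(200\delta)$, which proves part (a).

\paragraph{Step 4: Instances for part (b).}
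Now let $m=\lfloor d/2\rfloor$, and let $n$ be the largest odd integer with $n\le1/(20\epsilon)$. Use assets $(k,\pm)$, and let $\cW$ consist of the portfolios with $w_{k,+}+w_{k,-}=1/m$ for every $k$. If $d$ is odd, the last asset has zero loss.

One scenario has probability $\alpha$ and zero losses. Each of $n$ further scenarios $i$ has probability $(1-\alpha)/n$. In scenario $i$, asset $(k,\pm)$ loses exactly $(1\pm\xi_{ki})/2$. The rows $\xi_k\in\{\pm1\}^n$ are independent and uniform subject to $\sigma_k:=\sum_i\xi_{ki}\in\{\pm1\}$. Then
\[
\CVaR_\alpha(w)=\frac12+\frac1{2n}\sum_k\sigma_k(w_{k,+}-w_{k,-}).
\]
Each wrong guess $\hat\sigma_k=-\mathrm{sign}(w_{k,+}-w_{k,-})$ adds at least $1/(2nm)$ to the optimality gap. An $\epsilon$-optimal portfolio thus has at most a fraction $2n\epsilon\le1/10$ of wrong guesses, and~\eqref{eq:corr} holds again.

Obtain $I_k^-$ from $I_k^+$ by flipping a uniformly chosen positive entry in row $k$. Given either instance, the flipped position is uniform among $(n+1)/2$ entries. The two oracles differ only there, and by at most $2$ in norm. As in Step~3, one query increases $Z$ by at most $(4/n)\sum_k\sqrt{t_k^+t_k^-}\le4/n$.

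\paragraph{Conclusion.}
Since $Z$ must reach $m/50$, at least $mn/200=\Omega(d/\epsilon)$ queries are needed. This proves part (b).
\qed

\subsection{Proof of Proposition~\ref{prop:classical} (Classical lower bound)}
\label{app:classical}

Use the instances from Step~1 of Appendix~\ref{app:lower}. Suppose a successful algorithm makes at most $T$ inner simulations. Then~\eqref{eq:corr} holds.

\paragraph{Step 1: Limit the work in one block.}
For each $k$, consider a modified algorithm that stops, and guesses $\sigma_k$ at random, just before it would exceed $40T/m$ simulations in block $k$. By Markov's inequality, the stopping probability averaged over $k$ is at most $1/40$. So for some $k$ the modified algorithm has $\E[\hat\sigma_k\sigma_k]\ge1/10$.

\paragraph{Step 2: Compare with an unmarked block.}
Let $\nu_0$ be the law of its transcript when block $k$ has no mark, and let $\nu_y$ be the law when the mark is at $y$. The other blocks remain random in both cases. Let $N_y$ count the simulations in scenario $y$. The chain rule for relative entropy gives
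\[
\mathrm{KL}(\nu_0\,\|\,\nu_y)\le O(\delta^2)\,\E_{\nu_0}N_y.
\]
The counts $N_y$ sum to at most $40T/m$ over the $2n$ scenarios of the block. By Pinsker's and Jensen's inequalities, the total variation distance between $\nu_0$ and $\nu_y$, averaged over $y$, is $O\big(\delta\sqrt{T/(mn)}\big)$. A guess drawn from $\nu_0$ is uncorrelated with the sign of a uniform mark. Therefore
\[
\frac1{10}\le\E[\hat\sigma_k\sigma_k]\le O\!\left(\delta\sqrt{\frac T{mn}}\right).
\]

\paragraph{Conclusion.}
It follows that $T=\Omega(mn/\delta^2)=\Omega\big(\min\{d,\epsilon^{-2}\}/(\epsilon^2(1-\alpha))\big)$.
\qed

\end{document}
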